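\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\Avg}{\mathsf{Avg}}
\newcommand{\Est}{\mathsf{Est}}
\newcommand{\Top}{\mathrm{Top}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\gw}{\mathrm{gap}_{\mathrm w}}
\newcommand{\gs}{\mathrm{gap}_{\mathrm s}}
\newcommand{\norm}[1]{\lVert #1\rVert}
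\newcommand{\ip}[1]{\langle #1\rangle}

\title{Short Proofs for Distribution-Free Private Subspace Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Privately finding the top-$k$ subspace of a $d$-dimensional dataset takes $d^{\Omega(1)}$ points in the worst case. Tsfadia (NeurIPS 2024) showed how this cost falls when the dataset has a multiplicative singular-value gap. The result consists of an upper bound and a lower bound for each of two notions of gap.

We give short, self-contained proofs of all four bounds. Both lower bounds follow from one identity about Gaussian vectors, with no fingerprinting code, padding or decoding. For the upper bounds, it suffices to average projection matrices and measure the added noise in spectral norm. The shorter proofs also give more: they save up to a factor of $k$ in the upper bounds, and show that the quadratic rate of the strong estimator is necessary.
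\end{abstract}

\section{Introduction}

The number of points that a differentially private (DP) algorithm \cite{DMNS06} needs usually grows with the dimension. One may hope to do better on data that nearly lies in a low-dimensional subspace, provided that this subspace can itself be found from few points. Tsfadia \cite{Tsf24} showed that multiplicative gaps between singular values govern when this is possible. The proof is long, especially for the lower bounds, and it builds on several substantial earlier results.

\begin{question}
Can these bounds be derived directly from basic facts about Gaussians and matrices?
\end{question}

We show that they can.

\subsection{Defining Subspace Estimators}

A dataset is an $n\times d$ matrix $X$ whose rows $x_1,\dots,x_n$ lie on the unit sphere $\cS_d\subset\R^d$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be its singular values, padded with zeros, and fix $k\le\min\{n,d\}$. As in \cite{DTTZ14}, a rank-$k$ orthogonal projection $\Pi$ is \emph{$\alpha$-useful} for $X$ if it is within $\alpha n$ of the best one, that is, if
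\[
\norm{X\Pi}_F^2\ \ge\ \sigma_1^2+\dots+\sigma_k^2-\alpha n .
\]
Call $X$ \emph{spread} if $\sigma_k^2\ge 0.01\,n/k$, and define
\[
\gw(X)=\frac{(\sum_{i>k}\sigma_i^2)^{1/2}}{\sigma_k},\qquad \gs(X)=\frac{\sigma_{k+1}}{\sigma_k}.
\]
Note that $\gs(X)\le\gw(X)\le\sqrt d\,\gs(X)$.

\begin{definition}[\cite{Tsf24}]
A mechanism $\M\colon(\cS_d)^n\times[0,1]\to\R^{d\times d}$ is a \emph{$(k,\lambda,\beta,\gamma_{\max})$-weak estimator} if, whenever $X$ is spread and $\gw(X)\le\gamma\le\gamma_{\max}$, the output $\M(X,\gamma)$ is a $\lambda\gamma$-useful projection with probability at least $\beta$. A \emph{strong estimator} is defined in the same way using $\gs$. An estimator is $(\eps,\delta)$-DP if $\M(\cdot,\gamma)$ is $(\eps,\delta)$-DP for each $\gamma$.
\end{definition}

\subsection{Prior Works}

Dwork, Talwar, Thakurta and Zhang \cite{DTTZ14} analyzed Gaussian perturbation of $X^TX$, and proved that worst-case inputs require $\tilde\Omega(k\sqrt d)$ points. Singhal and Steinke \cite{SS21} removed the dependence on $d$ for Gaussian data with a very strong gap.

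For arbitrary datasets, the only proofs of the four bounds that we know of are those of \cite{Tsf24}. Its upper bounds use two aggregation procedures, a perturbation theorem of Cai and Zhang, the random reference points of \cite{SS21}, and FriendlyCore \cite{TCKMS22}. Its lower bounds plant a fingerprinting code in the input, using the padding-and-permuting framework of Peter, Tsfadia and Ullman \cite{PTU24}, who had treated $k=1$. A word is then decoded from the output subspace and analyzed by a net argument. The strong case needs a second net argument and a sub-exponential tail analysis.

\subsection{Our Results}

The four theorems below imply the four theorems in the introduction of \cite{Tsf24}. The letters $C$ and $c$ denote sufficiently large and sufficiently small positive absolute constants.

\subsubsection{Our Upper Bounds}

Let $k\le d$, $\lambda>0$ and $\eps,\delta\in(0,1]$. Throughout the paper,
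\[
L=\ln(100/\delta),\qquad D=dL/\eps^2 .
\]

\begin{theorem}[Weak estimator]\label{thm:ubw}
For every $n\ge Ck\log(2k)\,\bigl(L/\eps+\sqrt D/\lambda\bigr)$ there is an $(\eps,\delta)$-DP $(k,\lambda,0.9,c\min\{1,1/\lambda\})$-weak estimator.
\end{theorem}

\begin{theorem}[Strong estimator]\label{thm:ubs}
Let $T=L/\eps+kD/\lambda^2$. For every $n\ge Ck\log(2k)\,T$ there is an $(\eps,\delta)$-DP $(k,\lambda,0.9,c\min\{1/\lambda,1/T\})$-strong estimator.
\end{theorem}

In \cite{Tsf24}, the first bound has $\min\{k\sqrt d,d\}$ in place of $\sqrt d$. The second has an extra factor of at least $k$ in the last term of $T$, which affects both $n$ and $\gamma_{\max}$.

\subsubsection{Our Lower Bounds}

Let $d\ge400k$, let $\beta,\gamma\in(0,1]$ and $\lambda>0$ satisfy $\lambda\gamma\le1/2$, and put $\ell=\log(d/\beta)$.

\begin{theorem}[Lower bound for weak estimators]\label{thm:lbw}
Every $(1,\frac{\beta}{2n})$-DP $(k,\lambda,\beta,\gamma)$-weak estimator has $n\ge c\gamma\sqrt{kd/\ell}$.
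\end{theorem}

\begin{theorem}[Lower bound for strong estimators]\label{thm:lbs}
Every $(1,\frac{\beta}{2n})$-DP $(k,\lambda,\beta,\gamma)$-strong estimator has $n\ge c\gamma k\sqrt{d/\ell}$. Moreover,
\begin{equation}\label{eq:new}
n\ \ge\ ck\cdot\min\Bigl\{\sqrt{d/\ell},\ \ \gamma^2d/\ell,\ \ \gamma d/\sqrt{k\ell}\Bigr\}.
\end{equation}
\end{theorem}

Taking $\gamma=\Theta(1/\lambda)$ gives the bounds $\tilde\Omega(\sqrt{kd}/\lambda)$ and $\tilde\Omega(k\sqrt d/\lambda)$ of \cite{Tsf24}, with smaller logarithmic losses. The formal statements there also assume $d\ge Ck$. In addition they require $\delta\le\beta/(5nk)$, an upper bound on $\lambda$, and that $k$ divides $n$, none of which is needed here. (Remark~\ref{rem:misprint} discusses a misprint in those statements.)

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
 & Weak estimator & Strong estimator\\ \hline
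Upper bound, \cite{Tsf24} & $k+\min\{k^2\sqrt d,kd\}/\lambda$ & $k+k^3d/\lambda^2$\\
Upper bound, here & $k+k\sqrt d/\lambda$ & $k+k^2d/\lambda^2$\\ \hline
Lower bound, \cite{Tsf24} & $\sqrt{kd}/\lambda$ & $k\sqrt d/\lambda$\\
Lower bound, here & $\sqrt{kd}/\lambda$ & $k\sqrt d/\lambda$, and also \eqref{eq:new}\\ \hline
\end{tabular}
\caption{Bounds on $n$, omitting logarithms, privacy parameters and conditions on $\gamma_{\max}$.}
\end{table}

\subsubsection{Implications}

Whether strong estimators need $\sqrt d/\lambda$ or $d/\lambda^2$ points was left open in \cite{Tsf24}. Take $k$ constant, $\eps=1$, $\delta=1/d$, $d^{1/3}\le\lambda\le\sqrt d$ and $\gamma_{\max}=\tilde\Theta(1/\lambda)$. In this range, Theorem~\ref{thm:ubs} and \eqref{eq:new} show that the answer is $\tilde\Theta(d/\lambda^2)$.

\subsection{Other Related Work}

Our lower bound is a tracing argument in the tradition of \cite{BUV14,DSSUV15}. Versions for Gaussian data appear in \cite{KLSU19,CWZ21}, and \cite{Nar23,PH24} simplify such arguments for covariance estimation through the choice of prior. More recent lower bounds concern PCA from independent samples \cite{KPST26} and mean estimation with an unknown low-rank covariance \cite{GLSUZ26}. These works study different problems from the one considered here.

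\subsection{Limitations and Future Directions}

A factor of $\sqrt k$ still separates the bounds for weak estimators, and a factor of $k$ separates the quadratic terms for strong estimators. Our algorithms run in polynomial time, but they handle $d\times d$ matrices. We do not match the running time of the reference-point algorithm of \cite{Tsf24}, which is nearly linear in $d$. That running time is not part of the four theorems.

\subsection{Paper Organization}

Section~\ref{sec:tech} explains the ideas and their sources, and Section~\ref{sec:prelim} lists the standard facts we use. The upper bounds are proved in Section~\ref{sec:ub} and the lower bounds in Section~\ref{sec:lb}.

\section{Techniques}\label{sec:tech}

\subsection{Upper Bounds}

We keep the simpler of the two sample-and-aggregate \cite{NRS07} schemes of \cite{Tsf24}. It splits the rows at random into $t$ blocks and privately averages their top-$k$ projections as vectors in $\R^{d^2}$. That paper measures the noise in Frobenius norm, which costs a factor of $d$, and introduces reference points to bring the cost down.

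This second step turns out to be unnecessary. Usefulness is controlled by the square of the \emph{spectral} error, and a $d\times d$ Gaussian matrix has spectral norm $O(\sqrt d)$, as exploited in \cite{DTTZ14}. The blocks also need no perturbation theorem: the best subspace for a block fits that block at least as well as the global subspace does, and a triangle inequality then shows that the two are close. For averaging we use the weighting idea of Ashtiani and Liaw \cite{AL22} and FriendlyCore \cite{TCKMS22}, with a test in the style of \cite{DL09}. We include its proof.

\subsection{Lower Bounds}

\paragraph{Warm-up: a mechanism that outputs a vector.}
Let $y_i=\mu+sg_i$ for $i\in[m]$, where $\mu,g_1,\dots,g_m$ are independent standard Gaussians in $\R^d$ and $s\le1$. The vector $z=s\mu-\sum_ig_i$ is uncorrelated with every $y_i$, and so it is independent of the data. If a unit vector $v$ is computed privately from the data, then
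\[
s\ip{v,\mu}=\ip{v,z}+\sum_i\ip{v,g_i}\le\tilde O(m).
\]
Here the first term is small by independence, and the others are small by privacy. Thus $\ip{v,\mu}=\Omega(\sqrt d)$ forces $m=\tilde\Omega(s\sqrt d)$.

\paragraph{Subspace estimation.}
Like \cite{DTTZ14,Tsf24}, we use $k$ clusters of $m=n/k$ points each. A useful projection $\Pi$ keeps a constant fraction of some center $\mu$. We would like to take $v=\Pi\mu$, but this vector is not independent of $z$. The remedy is to draw one more Gaussian vector $h$, which the mechanism never sees, and to set
\[
v=\Pi(\mu+h),\qquad z=s(\mu-h)-\sum_ig_i .
\]
Now $z$ is independent of the data and $\mu+h$ together, and hence of $v$. Little is lost, because
\[
\ip{v,\mu-h}=\norm{\Pi\mu}^2-\norm{\Pi h}^2
\]
and $\norm{\Pi h}^2$ is only about $k$. This identity replaces the decoding step.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations and Linear Algebra}

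We write $\norm{\cdot}$ for the Euclidean and spectral norms, and $\norm{\cdot}_F$ for the Frobenius norm. A \emph{standard Gaussian} vector or matrix has i.i.d.\ $\cN(0,1)$ entries. For $H\in\R^{d\times d}$, let $\Top(H)$ be the projection onto the top $k$ eigenvectors of $(H+H^T)/2$, with ties broken by a fixed rule.

We use two textbook facts. By the Eckart--Young theorem, $P=\Top(B^TB)$ minimizes both $\norm{B(I-P)}$ and $\norm{B(I-P)}_F$ among rank-$k$ projections. By Weyl's inequality, adding a matrix $E$ moves each singular value by at most $\norm E$, and likewise each eigenvalue in the symmetric case.

\subsection{Concentration Bounds}

If $g$ is a standard Gaussian vector independent of a random vector $v$, and $\tau\ge0$, then
\begin{equation}\label{eq:tail}
\Pr\bigl[\ip{v,g}>\tau\norm v\bigr]\le e^{-\tau^2/2}.
\end{equation}

\begin{fact}[{\cite[Corollary 5.35]{Ver12}}]\label{fact:gauss}
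Let $a\le b$ and $\tau\ge0$. With probability at least $1-2e^{-\tau^2/2}$, all $a$ singular values of a standard Gaussian $a\times b$ (or $b\times a$) matrix are within $\sqrt a+\tau$ of $\sqrt b$.
\end{fact}

In particular, a standard Gaussian $d\times d$ matrix has norm at most $6\sqrt d$ with probability at least $0.99$. The case $a=1$ bounds the length of a Gaussian vector.

\begin{fact}[Matrix Chernoff bound \cite{Tro12}]\label{fact:chernoff}
Let $Z_i$ be independent random symmetric $k\times k$ matrices with $0\preceq Z_i\preceq I$ and $\sum_i\mathbb E Z_i\succeq\theta I$. Then $\sum_iZ_i\succeq\frac\theta2I$ with probability at least $1-ke^{-\theta/8}$.
\end{fact}

\subsection{Differential Privacy}

Random variables $A,A'$ are \emph{$(\eps,\delta)$-close} if $\Pr[A\in S]\le e^\eps\Pr[A'\in S]+\delta$ for every measurable $S$, and vice versa. A mechanism is \emph{$(\eps,\delta)$-DP} if its outputs on any two inputs that differ in one entry are $(\eps,\delta)$-close.

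\begin{fact}[See \cite{DR14}]\label{fact:dp}
Let $\eps,\delta\in(0,1]$. Adding $\Lap(2\Delta/\eps)$ noise to two numbers at distance at most $\Delta$ makes them $(\eps/2,0)$-close. Adding $\cN(0,\nu^2I)$ noise with $\nu\ge3\Delta\sqrt L/\eps$ to two vectors at distance at most $\Delta$ makes them $(\eps/2,\delta)$-close. The parameters add up over independent releases and are preserved by post-processing.
\end{fact}

\section{Upper Bounds}\label{sec:ub}

We assume $k<d$, since otherwise the identity matrix is an optimal output.

\subsection{Base Algorithm}

Let $t\ge30L/\eps$ be an even integer, and let $G$ be a standard Gaussian $d\times d$ matrix.

\begin{algo}[$\Avg_r(P_1,\dots,P_t)$, for $d\times d$ matrices $P_j$ and $r\ge0$]\leavevmode
\begin{enumerate}
\item Let $c_j=|\{i:\norm{P_i-P_j}_F\le2r\}|$ and $w_j=\max\{0,\,2c_j/t-1\}$.
\item Let $W=\sum_jw_j$ and $\bar P=\frac1W\sum_jw_jP_j$, with $\bar P=0$ if $W=0$.
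\item If $W+\Lap(6/\eps)<t/2$, output $0$. Otherwise output $\bar P+\frac{200r\sqrt L}{\eps t}\,G$.
\end{enumerate}
\end{algo}

\begin{algo}[$\Est_{t,\rho}(X)$, for $\rho\ge0$]\leavevmode
\begin{enumerate}
\item Send each row of $X$ independently to a uniformly random one of $t$ blocks $B_1,\dots,B_t$.
\item Let $P_j=\Top(B_j^TB_j)$, and output $\Top\bigl(\Avg_{80\rho}(P_1,\dots,P_t)\bigr)$.
\end{enumerate}
\end{algo}

\begin{lemma}\label{lem:est}
$\Est_{t,\rho}$ is $(\eps,\delta)$-DP. Suppose that $n\ge800k\ln(400k)\,t$, that $X$ is spread, and that $\min\{\gw(X),\sqrt{kt}\,\gs(X)\}\le\rho$. Then with probability at least $0.9$ the output is $C_0\rho^2(1+D/t^2)$-useful for $X$, where $C_0\ge1$ is an absolute constant.
\end{lemma}

\subsubsection{Proving Lemma~\ref{lem:est}}

Let $\Pi=\Top(X^TX)$. We analyze the blocks, the average and the final rounding in turn.

\begin{claim}\label{clm:block}
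Under the assumptions of the lemma, $\Pr[\norm{P_j-\Pi}_F>80\rho]\le1/200$ for each $j$.
\end{claim}

\begin{proof}
Write $B=B_j$ and $P=P_j$. Let $Z_i=(\Pi x_i)(\Pi x_i)^T$ if row $i$ is sent to $B$, and $Z_i=0$ otherwise. Apply Fact~\ref{fact:chernoff} on the range of $\Pi$, with $\theta=\sigma_k^2/t\ge8\ln(400k)$. Except with probability $1/400$, every $u$ in this range satisfies $\norm{Bu}\ge\sigma_k\norm u/\sqrt{2t}$. In that case, if $\norm\cdot_*$ is either the spectral or the Frobenius norm,
\[
\frac{\sigma_k}{\sqrt{2t}}\norm{\Pi(I-P)}_*\le\norm{B\Pi(I-P)}_*\le\norm{B(I-P)}_*+\norm{B(I-\Pi)(I-P)}_*\le2\norm{B(I-\Pi)}_*,
\]
where the last step uses Eckart--Young.

By Markov's inequality, $\norm{B(I-\Pi)}_F^2\le\frac{400}{t}\sum_{i>k}\sigma_i^2$ except with probability $1/400$. Also, $\norm{B(I-\Pi)}\le\norm{X(I-\Pi)}=\sigma_{k+1}$ always holds. Finally,
\[
\norm{P-\Pi}_F^2=2k-2\operatorname{tr}(P\Pi)=2\norm{\Pi(I-P)}_F^2\le2k\norm{\Pi(I-P)}^2 .
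\]
Together these give $\norm{P-\Pi}_F\le\min\{80\,\gw(X),\,4\sqrt{kt}\,\gs(X)\}\le80\rho$.
\end{proof}

\begin{claim}\label{clm:avg}
$\Avg_r$ is $(\eps,\delta)$-DP. If $\norm{P_j-\Pi}_F\le r$ for at least $0.9t$ indices $j$, then with probability at least $0.98$ its output is within $3r+1200r\sqrt D/t$ of $\Pi$ in spectral norm.
\end{claim}

\begin{proof}
The Laplace noise exceeds $t/5$ in absolute value with probability $e^{-\eps t/30}\le\delta/100$.

\emph{Privacy.} Replace one input, say $P_1$ by $P_1'$, and mark the second run by primes. For $j\ge2$ we have $|w_j-w_j'|\le2/t$, so $|W-W'|\le3$. If $\min\{W,W'\}<t/4$, then both are below $t/4+3\le0.3t$. Both runs then output $0$ with probability at least $1-\delta$, and so they are $(0,\delta)$-close.

Suppose instead that $W,W'\ge t/4$. An input with positive weight in either run is within Frobenius distance $2r$ of at least $t/2+1$ of the $t+1$ inputs $P_1',P_1,\dots,P_t$. Any two such inputs therefore have a common neighbor and are within $4r$ of each other. By convexity, each is within $4r$ of $\bar P'$. Now
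\[
W(\bar P-\bar P')=w_1(P_1-\bar P')-w_1'(P_1'-\bar P')+\sum_{j\ge2}(w_j-w_j')(P_j-\bar P'),
\]
and the absolute values of the coefficients sum to at most $4$. Hence $\norm{\bar P-\bar P'}_F\le16r/W\le64r/t$, and Fact~\ref{fact:dp} shows that the two outputs are $(\eps,\delta)$-close.

\emph{Accuracy.} Each input within $r$ of $\Pi$ has weight at least $0.8$. So $W\ge0.72t$, and the noisy average is released with probability at least $0.99$. Every input of positive weight is within $2r$ of one of these inputs, so $\norm{\bar P-\Pi}_F\le3r$. Lastly, $\norm G\le6\sqrt d$ with probability at least $0.99$.
\end{proof}

The first half of the next proof is the classical argument of Davis and Kahan \cite{DK70}.

\begin{claim}\label{clm:round}
Let $A$ be symmetric with eigenvalues $a_1\ge\dots\ge a_d$, where $\Delta=a_k-a_{k+1}>0$ and $\Top(A)=\Pi$. Then for every matrix $E$, the projection $\Top(A+E)$ is $(2\norm E/\Delta)^2$-useful for $X$.
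\end{claim}

\begin{proof}
Symmetrizing $E$ does not increase its norm, so assume that it is symmetric. Let $Q=I-\Top(A+E)$ and $\eta=\norm{Q\Pi}$. If $\eta>0$, a top singular pair of $Q\Pi$ gives unit vectors $u$ in the range of $Q$ and $v$ in the range of $\Pi$, with $Qv=\eta u$ and $\Pi u=\eta v$. Since $A$ commutes with $\Pi$ and $A+E$ commutes with $Q$,
\[
u^TAv=\eta\,v^TAv\ge\eta a_k,\qquad u^T(A+E)v=\eta\,u^T(A+E)u\le\eta a_{k+1}+\norm E .
\]
Subtracting gives $\eta\le2\norm E/\Delta$. Because $X^TX\succeq\Pi X^TX\Pi$, we conclude that
\[
\norm{X(I-Q)}_F^2\ge\norm{X\Pi(I-Q)}_F^2=\norm{X\Pi}_F^2-\norm{X\Pi Q}_F^2\ge\norm{X\Pi}_F^2-\eta^2n. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
Once the assignment to blocks is fixed, a row affects only one $P_j$, so privacy follows from Claim~\ref{clm:avg}. By Claim~\ref{clm:block} and Markov's inequality, with probability at least $0.95$, at least $0.9t$ of the $P_j$ are within $80\rho$ of $\Pi$. By Claim~\ref{clm:avg}, with overall probability at least $0.93$ the average equals $\Pi+E$ with $\norm E=O(\rho(1+\sqrt D/t))$. Apply Claim~\ref{clm:round} with $A=\Pi$ and $\Delta=1$.
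\end{proof}

\subsection{Weak Estimator}

\begin{proof}[Proof of Theorem~\ref{thm:ubw}]
Let $c=1/(2C_0)$. The mechanism chooses between two private algorithms using only $\gamma$ and $\lambda$. For accuracy, let $X$ be spread with $\gw(X)\le\gamma\le c\min\{1,1/\lambda\}$.

If $\gamma\le c\lambda$, which is automatic when $\lambda\ge1$, run $\Est_{t,\gamma}$ with $t$ the least even integer above $30L/\eps+\sqrt D/\lambda$. The error in Lemma~\ref{lem:est} is at most $C_0\gamma^2(1+\lambda^2)\le\lambda\gamma$.

If $\gamma>c\lambda$, there are enough points for the algorithm of \cite{DTTZ14}, which outputs $\Top(X^TX+E)$ with $E=(6\sqrt L/\eps)G$. This is private by Fact~\ref{fact:dp}, since one row changes $X^TX$ by at most $2$ in Frobenius norm. With probability at least $0.99$ we have $\norm E\le36\sqrt D$. Since $\gamma\le1/2$, we also have $\sigma_k^2-\sigma_{k+1}^2\ge n/(200k)$. Claim~\ref{clm:round} with $A=X^TX$ bounds the error by $O(k^2D/n^2)$, which is at most $c\lambda^2<\lambda\gamma$ when $C$ is large enough.
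\end{proof}

\subsection{Strong Estimator}

\begin{proof}[Proof of Theorem~\ref{thm:ubs}]
Run $\Est_{t,\rho}$ with $t$ the least even integer above $30T$ and $\rho=\gamma\sqrt{\min\{d,kt\}}$. Lemma~\ref{lem:est} applies to every spread $X$ with $\gs(X)\le\gamma$. Since $kd\le kD\le\lambda^2t$,
\[
\rho^2\le\gamma^2\sqrt{dkt}\le\gamma^2\lambda t,\qquad \rho^2D/t^2\le\gamma^2kD/t\le\gamma^2\lambda^2 .
\]
The error is therefore at most $C_0\gamma^2\lambda(t+\lambda)$. This is at most $\lambda\gamma$ when $\gamma\le c\min\{1/\lambda,1/T\}$.
\end{proof}

\section{Lower Bounds}\label{sec:lb}

Let $d\ge400k$, $m=n/k\ge1$ and $\tau=\sqrt{2\ln(100d^2/\beta)}=\Theta(\sqrt\ell)$. Both theorems follow from one lemma.

\begin{lemma}\label{lem:lb}
Let $0<s\le1/100$, and let $\M$ be a $(1,\frac\beta{2n})$-DP mechanism on $(\cS_d)^n$. Suppose that $\M(X)$ is a $\frac12$-useful projection with probability at least $\beta$ whenever $X$ is spread and
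\begin{equation}\label{eq:easy}
\gw(X)\le6s\sqrt k\qquad\text{and}\qquad\gs(X)\le6s\bigl(1/\sqrt m+\sqrt{k/d}\bigr).
\end{equation}
Then $m\ge s\sqrt d/(60\tau)$.
\end{lemma}

\subsection{Proving Lemma~\ref{lem:lb}}

By post-processing, we may assume that $\M$ always outputs a rank-$k$ projection. We may also assume that $\tau\le\sqrt d/60$ and $n\le d^2$, as otherwise the conclusion is immediate. Writing $p=e^{-\tau^2/2}$, we then have
\[
\sqrt k+1+\tau\le0.1\sqrt d\qquad\text{and}\qquad np\le\beta/100 .
\]

\paragraph{The hard instance.}
Split $[n]$ into sets $I_1,\dots,I_k$ of size $\lfloor m\rfloor$ or $\lceil m\rceil$, so that $m/2\le|I_j|\le2m$. Draw independent standard Gaussian vectors $\mu_1,\dots,\mu_k$, $g_1,\dots,g_n$ and $h$ in $\R^d$. For $i\in I_j$ let
\[
y_i=\mu_j+sg_i,\qquad x_i=y_i/\norm{y_i}.
\]
Let $U,G,Y,X$ be the matrices with rows $\mu_j,g_i,y_i,x_i$ respectively, and let $\Pi=\M(X)$. Define
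\[
v_j=\Pi(\mu_j+h),\qquad z_j=s(\mu_j-h)-\sum_{i\in I_j}g_i .
\]
Computing $\ip{v_j,s(\mu_j-h)}$ in two ways gives
\begin{equation}\label{eq:id}
s\bigl(\norm{\Pi\mu_j}^2-\norm{\Pi h}^2\bigr)=\ip{v_j,z_j}+\sum_{i\in I_j}\ip{v_j,g_i}.
\end{equation}
Usefulness makes the first term large for some $j$. Independence and privacy make all the other terms small.

\begin{claim}\label{clm:useful}
With probability at least $0.9\beta$, some $j$ has $\norm{\Pi\mu_j}\ge\sqrt d/2$ and $\norm{v_j}\le3.1\sqrt d$.
\end{claim}

\begin{proof}
Let $\cE$ be the event that the $k$ singular values of $U$ lie in $[0.9\sqrt d,1.1\sqrt d]$, that $h$ and all the $g_i$ have length at most $2\sqrt d$, and that $\norm G\le2(\sqrt n+\sqrt d)$. By Fact~\ref{fact:gauss}, $\cE$ fails with probability at most $2(n+3)p\le0.1$. Fix any Gaussian vectors that satisfy $\cE$. Then $\norm{\mu_j}\in[0.9\sqrt d,1.1\sqrt d]$, and so $\norm{v_j}\le3.1\sqrt d$ and $\norm{y_i}\in[0.88\sqrt d,1.12\sqrt d]$.

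Write $Y=Y_0+sG$. The matrix $Y_0$ repeats each row of $U$ at least $m/2$ times, so it has rank $k$ and $\sigma_k(Y_0)\ge0.9\sqrt{md/2}$. Also $s\norm G\le2s(\sqrt n+\sqrt d)\le0.04\sqrt{md}$. Weyl's inequality and the bounds on $\norm{y_i}$ give
\[
\sigma_k(X)\ge\frac{\sigma_k(Y_0)-s\norm G}{1.12\sqrt d}\ge\frac{\sqrt m}2,\qquad
\sigma_{k+1}(X)\le\frac{s\norm G}{0.88\sqrt d}\le3s\bigl(1+\sqrt{n/d}\bigr).
\]
Each $x_i$ is within $s\norm{g_i}/\norm{y_i}\le3s$ of the span of $\mu_1,\dots,\mu_k$, so $\sum_{i>k}\sigma_i(X)^2\le9s^2n$. Thus $X$ is spread and satisfies \eqref{eq:easy}.

With probability at least $\beta$ over the coins of $\M$, it follows that $\sum_i\norm{\Pi x_i}^2\ge n-9s^2n-n/2\ge0.49n$. Then $\norm{\Pi x_i}\ge0.7$ for some $j$ and some $i\in I_j$, and $\norm{\Pi\mu_j}\ge0.7\norm{y_i}-s\norm{g_i}\ge\sqrt d/2$.
\end{proof}

The next claim involves no conditioning on $\cE$.

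\begin{claim}\label{clm:private}
With probability at least $1-0.6\beta$, for all $j$ and all $i\in I_j$,
\[
\text{(a) }\norm{\Pi h}\le0.1\sqrt d,\qquad
\text{(b) }\ip{v_j,z_j}\le2m\tau\norm{v_j},\qquad
\text{(c) }\ip{v_j,g_i}\le\tau\norm{v_j}.
\]
\end{claim}

\begin{proof}
(a) The vector $h$ is independent of $\Pi$. Given $\Pi$, the vector $\Pi h$ is therefore a standard Gaussian in a $k$-dimensional space. By Fact~\ref{fact:gauss}, (a) fails with probability at most $2p$.

(b) The cross-covariance of $z_j$ with $\mu_j+h$ is $(s-s)I=0$, and so is its cross-covariance with $y_i$ for $i\in I_j$. The other rows of $Y$ share no variable with $z_j$. All these vectors are jointly Gaussian, so $z_j$ is independent of the pair $(Y,\mu_j+h)$. This pair and the independent coins of $\M$ determine $v_j$, so $z_j$ is independent of $v_j$. The coordinates of $z_j$ are i.i.d.\ centered Gaussians of variance $2s^2+|I_j|\le(2m)^2$. By \eqref{eq:tail}, (b) fails for a given $j$ with probability at most $p$.

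(c) Let $X'$ be $X$ with row $i$ replaced by a fixed unit vector, and let $v'=\M(X')(\mu_j+h)$. Then $v'$ is independent of $g_i$. Apply the privacy guarantee for each fixed value of all the Gaussian vectors, and take expectations. Together with \eqref{eq:tail}, this gives
\[
\Pr\bigl[\ip{v_j,g_i}>\tau\norm{v_j}\bigr]\le e\cdot\Pr\bigl[\ip{v',g_i}>\tau\norm{v'}\bigr]+\frac\beta{2n}\le ep+\frac\beta{2n}.
\]

The total failure probability is at most $(2+k+en)p+\beta/2\le6np+\beta/2\le0.6\beta$.
\end{proof}

Since $0.9\beta>0.6\beta$, some outcome satisfies both claims. For that outcome and the index $j$ of Claim~\ref{clm:useful}, identity \eqref{eq:id} gives
\[
s(0.25-0.01)d\ \le\ 4m\tau\norm{v_j}\ \le\ 12.4\,m\tau\sqrt d .
\]
Hence $m\ge s\sqrt d/(60\tau)$, which proves Lemma~\ref{lem:lb}. \qed

\subsection{Weak Estimators}

\begin{proof}[Proof of Theorem~\ref{thm:lbw}]
Take $s=\gamma/(100\sqrt k)$, so that \eqref{eq:easy} implies $\gw(X)\le\gamma$. As $\lambda\gamma\le1/2$, Lemma~\ref{lem:lb} applies to $\M(\cdot,\gamma)$ and gives $n=km\ge\gamma\sqrt{kd}/(6000\tau)$.
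\end{proof}

\subsection{Strong Estimators}

\begin{proof}[Proof of Theorem~\ref{thm:lbs}]
Take $s=\frac1{100}\min\{1,\gamma\sqrt m,\gamma\sqrt{d/k}\}$, so that \eqref{eq:easy} implies $\gs(X)\le\gamma$. Lemma~\ref{lem:lb}, applied to $\M(\cdot,\gamma)$, gives
\[
m\ \ge\ \frac{\sqrt d}{6000\tau}\cdot\min\bigl\{1,\ \gamma\sqrt m,\ \gamma\sqrt{d/k}\bigr\}.
\]
The minimum is at least $\gamma$, which proves the first bound. Its three possible values give the three terms of \eqref{eq:new}; in the middle case, divide by $\sqrt m$ and square.
\end{proof}

\begin{remark}\label{rem:misprint}
The introduction of \cite{Tsf24} states the lower bounds for $\gamma_{\max}=\Theta(1/\lambda)$, and the proofs there run the estimator at $\gamma=1/(1000\lambda)$. This is the version proved above. The restatements in its Section~5 print the square, $\gamma_{\max}=1/(10^6\lambda^2)$. This must be a misprint, because the bounds fail for that value. To see this, take $k$ constant, $\lambda=d^{1/3}$, $\eps=1$, $\delta=1/d$, $t=\Theta(\log^2d)$ and $\rho=\gamma\sqrt{kt}$. For $\gamma\le\lambda^{-2}$, Lemma~\ref{lem:est} gives error $O(\gamma^2d/\log d)=o(\lambda\gamma)$. So a strong estimator exists with $n=O(\log^2d)$, although $\sqrt d/\lambda=d^{1/6}$.
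\end{remark}

\end{document}
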